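\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\re}{{\rm e}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bsz}{{\boldsymbol z}}
\newcommand{\bss}{{\boldsymbol s}}
\newcommand{\bst}{{\boldsymbol t}}
\newcommand{\bstau}{{\boldsymbol \tau}}
\newcommand{\bszero}{{\boldsymbol 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nav}{{{\rm n\text{-}av}}}
\newcommand{\Nd}{N_p^{\rm disc}(\eps,d)}

\allowdisplaybreaks

\title{The Inverse of the Generalized $L_p$-Discrepancy\\ for Large $p$}
\author{Claude}
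\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $\Nd$ of points in $[0,1]^d$, with arbitrary real weights,
that are needed to reduce the initial $L_p$-discrepancy by a factor $\eps\le 1/2$.
Novak and Pillichshammer analyzed random points with an optimized density in the
limit $N\to\infty$ and asked whether their estimate holds for all $N$. For fixed
$p$ and $\eps$ this would mean that $O(\re^{d/p})$ points suffice.

We show that for large $p$ no quadrature formula achieves this, and we find the true
growth. If $d\ge p^2\log(1/\eps)$, then $\Nd=(c\log p)^{d/p}$, where
$1/\re-o(1)\le c\le 1+o(1)$ as $p\to\infty$. We also determine $\log \Nd$ up to a
factor $1+o(1)$ whenever $p\to\infty$, $d/p\to\infty$ and $\log(1/\eps)=o(d)$.
The lower bounds hold for all nodes and all real weights. The upper bounds come from
random points combined with an inclusion-exclusion formula.
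\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized $L_p$-discrepancy is the worst-case error of a quadrature formula in
the anchored Sobolev space $F_{d,q}$, where $1/p+1/q=1$. Its inverse $\Nd$ counts the
function values that are needed to reduce the initial error by a factor $\eps$. This
number is exponential in $d$ for $p=2$, see \cite{NW01}, and at most linear in $d$ for
$p=\infty$, see \cite{HNWW01}. In this paper we describe its behavior for large
finite $p$. Throughout we assume $\eps\in(0,1/2]$.

\medskip

Novak and Pillichshammer \cite{NP25} draw the nodes at random from a product density
and weight them as in importance sampling. Optimizing the density for fixed $d$ and
$N\to\infty$, they arrive at a normalized error of at most
\begin{equation}\label{eq:NP}
  C_p\,\alpha_p^d\,N^{-1/2},\qquad \alpha_p=\Bigl(\frac{p+2}{p+1}\Bigr)^{1/2}.
\end{equation}
They ask whether such a bound holds for all $N$, whether negative weights give better
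bounds, and whether the gap to the lower bounds can be closed. Since
$\alpha_p^{2d}\le \re^{d/p}$, a positive answer to the first question would give
$\Nd=O(\re^{d/p})$ for fixed $p$ and $\eps$.

\medskip

Our first goal is to find out how close to this one can come if all nodes and all real
weights are allowed. For large $p$ it turns out that the number $\re$ has to be replaced
by a multiple of $\log p$. We prove in Theorem~\ref{thm:base} that
\[
  \Bigl(\frac{1-o(1)}{\re}\,\log p\Bigr)^{d/p}\le \Nd\le \bigl((1+o(1))\log p\bigr)^{d/p}
  \qquad\text{for } d\ge p^2\log\tfrac1\eps,
\]
where $o(1)$ tends to zero as $p\to\infty$, uniformly in $d$ and $\eps$. So the base of
the exponential growth in $d$ is $1+(\log\log p+O(1))/p$. In particular, for large $p$,
no choice of density, nodes or weights turns \eqref{eq:NP} into a bound for all $N$ and
$d$.

\medskip

Our second goal is the joint dependence on all three parameters. If $p\to\infty$,
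$d/p\to\infty$ and $\log(1/\eps)=o(d)$, then Theorem~\ref{thm:main} gives
\[
  \log\Nd\ \sim\ \log\frac1\eps+\max\Bigl\{\log\frac1\eps,\ \frac dp\,\log\Lambda\Bigr\},
\]
where
\begin{equation}\label{eq:Lambda}
  \Lambda:=\min\Bigl\{p,\ \log p+\frac{p^2}{d}\log\frac1\eps\Bigr\}.
\end{equation}
For fixed $\eps$ the behavior changes near $d=p^2$. The Monte Carlo rate
$\eps^{-2}$ takes over only when $\eps$ is about as small as the initial discrepancy
itself. Both results concern large $p$. We have not computed how large $p$ must be,
and we do not improve the known bases for small $p$.

\medskip

The main difficulty in the lower bound is that real weights can be huge and can cancel.
We control this with a lemma on polynomials with few monomials, which loses only a
factor $N^{1+o(1)}$. This small loss is what makes the exponents match.

\medskip

Section~\ref{sec:back} fixes the notation and reviews earlier work.
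Section~\ref{sec:upper} contains the construction and Section~\ref{sec:lower} the lower
bounds. We combine them in Section~\ref{sec:main}. In Section~\ref{sec:random} we return
to the averages studied in \cite{NP25} and list some open problems.

\section{Background}\label{sec:back}

We mostly use the notation of \cite{NP25}. Logarithms are natural, $[d]:=\{1,\dots,d\}$,
and inequalities and maxima of vectors are meant coordinatewise.

\paragraph{Generalized discrepancy and integration.}
Let $1<p<\infty$ and $1/p+1/q=1$. For nodes $\cP=\{\bst_1,\dots,\bst_N\}$ in $[0,1)^d$ and
real weights $\cA=\{a_1,\dots,a_N\}$ we put
\begin{equation}\label{eq:G}
  G(\bsx):=\sum_{k=1}^N a_k\one_{[\bszero,\bsx)}(\bst_k),\qquad
  V(\bsx):=x_1\cdots x_d,\qquad \Delta:=G-V .
\end{equation}
The generalized $L_p$-discrepancy is $L_{p,N}(\cP,\cA):=\|\Delta\|_{L_p([0,1]^d)}$.
It is the worst-case error of the formula $\sum_k a_kf(\bst_k)$ for integration in
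$F_{d,q}$. This space is normed by the $L_q$-norm of the mixed derivative
$\partial^df/\partial x_1\cdots\partial x_d$, and its elements vanish on the faces
$x_j=1$; see \cite[Section~9.8]{NW10}.

\paragraph{Information complexity.}
The initial discrepancy is $\|V\|_{L_p}=(p+1)^{-d/p}$. Let $\mu$ be the probability measure
on $[0,1]^d$ with density $(p+1)^dV^p$. We work with the normalized norm
\[
  \|g\|_*:=(p+1)^{d/p}\|g\|_{L_p}=\|g/V\|_{L_p(\mu)} .
\]
The inverse discrepancy, or information complexity, $\Nd$ is the smallest $N$ for which
some $N$ nodes and real weights satisfy $\|\Delta\|_*\le\eps$.

\paragraph{Earlier bounds.}
For non-negative weights the curse of dimensionality was proved by Novak and
Pillichshammer \cite{NP24} for $1<p<\infty$, and by Dick and Sengelen Sevim \cite{DS26}
for $p=1$. For real weights it was proved by Novak and Wo\'zniakowski \cite{NW01} for
$p=2$, and in \cite{NP23} for those $p\le 2$ whose conjugate $q$ is an even integer. We
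know of no published exponential lower bound for real weights and $2<p<\infty$; compare
the survey \cite{NP26}.

In the other direction, the star discrepancy bound of Heinrich, Novak, Wasilkowski and
Wo\'zniakowski \cite{HNWW01} implies $\Nd\le Cd\,\eps^{-2}(p+1)^{2d/p}$. Averages over uniform
random points were studied for even $p$ in \cite{HNWW01,Gne05}, and for $N\to\infty$ by
Steinerberger \cite{St10} and by Hinrichs and Weyhausen \cite{HW12}. The bounds for even
$p$, in the form in which they are quoted in \cite[(13), (14)]{NP25}, may seem to contradict
our lower bound. A short computation in Section~\ref{sec:random} shows that for $p>2$ they
cannot hold without a restriction on $N$ and $d$.

\paragraph{Notation and asymptotics.}
We abbreviate
\[
  m:=\frac dp,\qquad \ell:=\log\frac1\eps\ge\log 2,\qquad \lambda:=\log\log p,
\]
so that $\Lambda=\min\{p,\log p+p\ell/m\}$ and $\log\Lambda\ge\lambda$. From now on all constants
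implied by $O(\cdot)$ are absolute. We write $f\sim g$ if $f/g\to1$. We use the standard estimate
$\sum_{i\le y}\binom ni\le(\re n/y)^y$, which holds for real $y\in(0,n]$.

\section{An upper bound with negative weights}\label{sec:upper}

Let $G_0$ be the function \eqref{eq:G} for $N_0$ random points with weights $1/N_0$.
For large $p$ its error has two sources. One is the usual fluctuation in large boxes. The other
comes from small boxes that happen to contain a node. There the error is only about
$1/N_0$, but such boxes make up a far larger part of the cube than the boxes that
determine the initial discrepancy. A similar effect is known in information theory from
R\'enyi resolvability, see \cite{Yu24}.

We remove most of the small boxes by multiplying $G_0$ with an indicator function $\chi$
that is itself of the form \eqref{eq:G}. The product is again of this form, because
\begin{equation}\label{eq:product}
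  \one_{[\bszero,\bsx)}(\bss)\,\one_{[\bszero,\bsx)}(\bst)=\one_{[\bszero,\bsx)}(\max(\bss,\bst)).
\end{equation}

We need Rosenthal's inequality, see \cite{JSZ85}: there is an absolute constant $C_0\ge1$
such that independent centered random variables $X_k$ satisfy, for $p>2$,
\begin{equation}\label{eq:Ros}
  \Bigl(\E\Bigl|\sum_k X_k\Bigr|^p\Bigr)^{1/p}\le
  C_0\,p\,\Bigl[\Bigl(\sum_k\E X_k^2\Bigr)^{1/2}+\Bigl(\sum_k\E|X_k|^p\Bigr)^{1/p}\Bigr].
\end{equation}

\begin{thm}\label{thm:upper}
Let $p\ge16$, $d\ge p$ and $\eps\in(0,1/2]$. Put
\[
  h:=\log(\re p\lambda^2)+\frac{\lambda^2p}{m}\log\frac2\eps,\qquad h_0:=\min\{h,p+1\}.
\]
Then
\[
  \log\Nd\le\max\bigl\{2\ell+m\log4,\ q\,(\ell+m\log h_0)\bigr\}
  +O\Bigl(\frac m\lambda+\log p\Bigr).
\]
\end{thm}

\begin{proof}
Note that $\lambda>1$ and $m\ge1$. Let
\[
  r:=\lfloor m/\lambda^2\rfloor,\qquad n:=\lceil m\log p\rceil,\qquad b:=\re^{-h/(p+1)} .
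\]
Then $r<n\le 2m\log p\le d$. Split $[d]$ into $n$ blocks $I_1,\dots,I_n$, each of size at
most $d/n+1\le 2p/\log p$. Let $u_i(\bsx)=1$ if $x_j>b$ for all $j\in I_i$, and
$u_i(\bsx)=0$ otherwise. Let $\chi$ be the indicator function of the set where at most $r$
of the $u_i$ vanish. With sums over $B\subseteq[n]$ we have
\[
  \chi=\sum_{|B|\le r}\ \prod_{i\in B}(1-u_i)\prod_{i\notin B}u_i
      =\sum_{|B|\le r}c_B\prod_{i\notin B}u_i,
  \qquad c_B=(-1)^{r-|B|}\binom{n-|B|-1}{r-|B|}.
\]
On $(0,1]^d$ the product $\prod_{i\notin B}u_i(\bsx)$ equals $\one_{[\bszero,\bsx)}(\bss_B)$,
where $\bss_B$ has the coordinate $0$ on the blocks $I_i$ with $i\in B$, and the
coordinate $b$ elsewhere. The number $M$ of terms satisfies
\begin{equation}\label{eq:M}
  \log M\le\frac{m}{\lambda^2}\log(2\re\lambda^2\log p)=O(m/\lambda).
\end{equation}

First we estimate what is lost by the cutoff. Under $\mu$ the events $x_j\le b$ are
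independent and have probability $b^{p+1}=\re^{-h}$. If $\chi(\bsx)=0$, then at least
$r+1$ of them occur. Since $r+1>m/\lambda^2$, the choice of $h$ gives
\begin{equation}\label{eq:bias}
  \|(1-\chi)V\|_*^p=\mu(\chi=0)\le\binom d{r+1}\re^{-h(r+1)}
  \le\bigl(\re p\lambda^2\re^{-h}\bigr)^{r+1}\le(\eps/2)^p .
\end{equation}

Next we estimate the norm of $\chi$. The set where $\chi=1$ is covered by $M$ boxes. In each
of them at most $2rp/\log p\le 2d/(\lambda^2\log p)$ sides have length $1$, and the other
sides have length $1-b\le h_0/(p+1)$. As $h_0\ge1$, we get
$\|\chi\|_*^p\le M\,h_0^d\,(p+1)^{2d/(\lambda^2\log p)}$, and so
\begin{equation}\label{eq:chi}
  \log\|\chi\|_*\le m\log h_0+O(m/\lambda).
\end{equation}

Now let $\bst_1,\dots,\bst_{N_0}$ be independent and uniform in $[0,1)^d$, and let
$G_0(\bsx)=N_0^{-1}\sum_k\one_{[\bszero,\bsx)}(\bst_k)$. For fixed $\bsx$ the variables
$X_k=\one_{[\bszero,\bsx)}(\bst_k)-V(\bsx)$ satisfy $\E|X_k|^p\le\E X_k^2\le V(\bsx)\le1$.
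By \eqref{eq:Ros},
\[
  \bigl(\E|G_0(\bsx)-V(\bsx)|^p\bigr)^{1/p}\le C_0\,p\,\bigl(V(\bsx)^{1/2}N_0^{-1/2}+N_0^{-1/q}\bigr).
\]
We have $\|V^{1/2}\|_*=((2p+2)/(p+2))^{m}\le2^m$. Hence, by Fubini's theorem and the
triangle inequality,
\[
  \bigl(\E\|\chi(G_0-V)\|_*^p\bigr)^{1/p}\le C_0\,p\,\bigl(2^mN_0^{-1/2}+\|\chi\|_*N_0^{-1/q}\bigr).
\]
The right-hand side is at most $\eps/2$ for
\[
  N_0:=\Bigl\lceil\max\bigl\{(4C_0\,p\,2^m/\eps)^2,\ (4C_0\,p\,\|\chi\|_*/\eps)^q\bigr\}\Bigr\rceil .
\]
Together with \eqref{eq:bias}, this shows that $\|\chi G_0-V\|_*\le\eps$ for some choice of the
points. By \eqref{eq:product}, $\chi G_0$ is the function \eqref{eq:G} of the quadrature formula
\begin{equation}\label{eq:rule}
  A(f)=\frac1{N_0}\sum_{k=1}^{N_0}\ \sum_{|B|\le r}c_B\,f\bigl(\max(\bst_k,\bss_B)\bigr),
\end{equation}
which has at most $MN_0$ nodes. The claim follows from \eqref{eq:M} and \eqref{eq:chi}.
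\end{proof}

\begin{remark}
The coefficients $c_B$ alternate in sign, much like those in the combination formula for
Smolyak's algorithm, see \cite{WW95}. In every node of \eqref{eq:rule} all but a small
fraction of the coordinates are at least $b$. For $d\ge p^2\ell$ and large $p$ we have
$1-b\approx(\log p)/p$. So these nodes lie close to the corner $(1,\dots,1)$ in most
coordinates, whereas the densities of \cite{NP25} move the nodes toward the origin.
\end{remark}

\section{Lower bounds for arbitrary weights}\label{sec:lower}

We show that no cancellation can be much more effective than the cutoff $\chi$. The plan
is as follows. If the error is small, then $G$ is not small at a point drawn from $\mu$.
We shrink the corresponding box in almost all coordinates, in such a way that $|G|$ drops by a
factor of at most $N^{1+o(1)}$. The points that we reach fill a set of large volume on
which $V$ is negligible, and this forces $N$ to be large.

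The coordinates that are not shrunk are chosen by the next lemma. It says that a polynomial on
$\{0,1\}^d$ of low degree and with few monomials, which is large at $(1,\dots,1)$, is also
fairly large at a vector with few ones. Restricting variables one by one is a standard
tool for sparse polynomials, see for example \cite{KLMY20,CDL25}, and the extremal choice in
the proof is similar in spirit to the passage to a spread subfamily in \cite{ALWZ21}.

\begin{lem}\label{lem:sparse}
Let $S_1,\dots,S_n\subseteq[d]$ be sets with at most $D$ elements each, not necessarily
distinct, and let $a_1,\dots,a_n$ be real. For $J\subseteq[d]$ put
$P(J):=\sum_{k:\,S_k\subseteq J}a_k$. Let $\delta\in(0,1/2]$ and
$\theta:=\log2/\log(1/\delta)$. Then there is a set $J\subseteq[d]$ with
\[
  |J|\le D/\delta\qquad\text{and}\qquad |P(J)|\ge n^{-1-\theta}\,|P([d])| .
\]
\end{lem}

\begin{proof}
If $P([d])=0$, take $J=\emptyset$. Otherwise we may scale the $a_k$ so that $P([d])=n$. For
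$T\subseteq W\subseteq[d]$ let $K(T,W):=\{k:T\subseteq S_k\subseteq W\}$. Call the pair
$(T,W)$ good if
\[
  1\le|K(T,W)|\le\delta^{|T|}n\qquad\text{and}\qquad\sum_{k\in K(T,W)}a_k\ge|K(T,W)| .
\]
The pair $(\emptyset,[d])$ is good. Choose a good pair with $|W\setminus T|$ minimal and
write $K=K(T,W)$.

Suppose that some $j\in W\setminus T$ lies in $S_k$ for at most $\delta|K|$ indices
$k\in K$. The set $K$ is the disjoint union of $K(T,W\setminus\{j\})$ and
$K(T\cup\{j\},W)$, and both satisfy the upper bound on the size that is required of a good
pair. At least one of them is non-empty and has a mean value of the $a_k$ of at least $1$.
This contradicts the minimality.

Hence every $j\in W$ lies in $S_k$ for more than $\delta|K|$ indices $k\in K$; for $j\in T$ this is
trivial. Counting these incidences gives $|W|\,\delta|K|\le D|K|$, so $|W|\le D/\delta$.
From $\delta^{|T|}n\ge1$ we get $2^{|T|}\le n^\theta$. Finally, by inclusion-exclusion,
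\[
  1\le\sum_{k\in K}a_k=\sum_{T'\subseteq T}(-1)^{|T'|}P(W\setminus T').
\]
So one of the sets $J=W\setminus T'$ satisfies $|P(J)|\ge2^{-|T|}\ge n^{-\theta}$.
\end{proof}

We now carry out the plan with free parameters. The number $h$ plays the same role as in
Section~\ref{sec:upper}. The integer $r$ is needed only when $d$ is small compared with
$p^2\ell$.

\begin{prop}\label{prop:key}
Let $p\ge16$ and $\eps\in(0,1/2]$, and suppose that $N$ nodes with real weights satisfy
$\|\Delta\|_*\le\eps$. Let $\gamma,\delta\in(0,1/2]$, let $h\ge1$, and let $r\ge0$ be an
integer such that
\begin{equation}\label{eq:cond}
  rh\le\gamma p\ell,\qquad
  \frac rd+\re^{-\gamma h}\le\frac\gamma{16},\qquad
  \log(8N)\le\frac{\gamma\delta}2\bigl(r+d\,\re^{-h}\bigr).
\end{equation}
Then, with $\theta=\log2/\log(1/\delta)$,
\begin{equation}\label{eq:key}
  \frac{\eps^\gamma\,\re^{-m}}{56\,N^{1+\theta}}\le \re^{-\gamma hm/4}+2\eps\,\Gamma^m,
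  \qquad\text{where}\quad
  \Gamma:=\frac{\re^{h/p}\,(\re h/\gamma)^\gamma}{(1-\gamma)h}.
\end{equation}
\end{prop}

\begin{proof}
We substitute $x_j=\re^{-z_j/(p+1)}$ and regard $G$, $V$ and $\Delta$ as functions of
$\bsz\in[0,\infty)^d$. With $\tau_{k,j}:=-(p+1)\log t_{k,j}\in(0,\infty]$ and
$|\bsz|:=z_1+\dots+z_d$ we have
\[
  G(\bsz)=\sum_{k:\ \bsz<\bstau_k}a_k,\qquad V(\bsz)=\re^{-|\bsz|/(p+1)},
\]
and the assumption becomes
\begin{equation}\label{eq:ass}
  \int|\Delta|^p\,V\rd\bsz=\int|G/V-1|^p\,\re^{-|\bsz|}\rd\bsz\le\eps^p .
\end{equation}

\emph{Step 1: a random starting point.}
Let $\xi=(\xi_1,\dots,\xi_d)$ have independent exponential coordinates with mean $1$, and let
$R$ be an independent, uniformly distributed $r$-element subset of $[d]$. Put
$Z_j=\xi_j+h$ for $j\in R$ and $Z_j=\xi_j$ otherwise. Let $J_0:=\{j:Z_j>\gamma h\}$ and
$D_k:=|\{j:\tau_{k,j}\le h\}|$. We claim that each of the following statements fails with
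probability at most $1/8$:
\begin{itemize}
\item[(a)] $G(Z)\ge V(Z)/7$;
\item[(b)] $V(Z)\ge\eps^\gamma\re^{-m}/8$;
\item[(c)] $|J_0|\le\gamma d/2$;
\item[(d)] every $k$ with $Z<\bstau_k$ satisfies $D_k\le\gamma\delta d/2$.
\end{itemize}

The density of $Z$ is at most $\re^{rh}\re^{-|\bsz|}$. So \eqref{eq:ass} and the first
condition in \eqref{eq:cond} give $\E|G(Z)/V(Z)-1|^p\le\eps^{(1-\gamma)p}\le2^{-p/2}$. By
Markov's inequality, (a) fails with probability at most $(7/(6\sqrt2))^p<1/8$.

For (b) we use $V(Z)=\re^{-rh/(p+1)}V(\xi)\ge\eps^\gamma V(\xi)$ and apply Markov's inequality
to $1/V(\xi)$, whose mean is $(1+1/p)^d\le\re^m$. For (c) we apply it to $|J_0|$, whose
mean is at most $r+d\,\re^{-\gamma h}\le\gamma d/16$.

For (d), note that $Z<\bstau_k$ implies $j\notin R$ and $\xi_j<h$ for all $j$ with
$\tau_{k,j}\le h$. This has probability at most
\[
  (1-D_k/d)^r\,(1-\re^{-h})^{D_k}\le\exp\bigl(-D_k(r/d+\re^{-h})\bigr).
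\]
If $D_k>\gamma\delta d/2$, this is at most $1/(8N)$ by the third condition in \eqref{eq:cond}. A union
bound over $k$ proves the claim. Hence (a)--(d) hold together with probability at least
$1/2$.

\emph{Step 2: shrinking the box.}
Let $U$ be uniform in $[\gamma h,h]^d$ and independent of $\xi$ and $R$. For $J\subseteq[d]$
let $Y^J$ be the point with the coordinates $Z_j$ for $j\in J$ and $U_j$ for $j\notin J$.
Fix an outcome for which (a)--(d) hold. For every $k$ with $Z<\bstau_k$ put
\[
  S_k:=\{j\notin J_0:\ \tau_{k,j}\le U_j\}.
\]
There is at least one such $k$ by (a), and $|S_k|\le\gamma\delta d/2$ by (d). For
$J=J_0\cup J'$ with $J'\subseteq[d]$ we have $Y^J\ge Z$. So $Y^J<\bstau_k$ holds if and only if
$Z<\bstau_k$ and $S_k\subseteq J'$. In the notation of Lemma~\ref{lem:sparse}, applied to the
indices $k$ with $Z<\bstau_k$, this means that $G(Y^J)=P(J')$ and $G(Z)=P([d])$. The lemma
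and (a)--(c) now yield a set $J$ with $|J|\le\gamma d$ and
\[
  |G(Y^J)|\ge\frac{G(Z)}{N^{1+\theta}}\ge\frac{\eps^\gamma\,\re^{-m}}{56\,N^{1+\theta}} .
\]
At least $d/2$ coordinates of $Y^J$ are at least $\gamma h$, so
$V(Y^J)\le\re^{-\gamma hm/4}$. Therefore
\[
  |\Delta(Y^J)|\ge\kappa:=\frac{\eps^\gamma\,\re^{-m}}{56\,N^{1+\theta}}-\re^{-\gamma hm/4}.
\]
We may assume $\kappa>0$, since otherwise \eqref{eq:key} is clear. The set $J$ depends on the
outcome, so we sum over all candidates and obtain
\begin{equation}\label{eq:sum}
  \tfrac12\,\kappa^p\le\sum_{|J|\le\gamma d}\E|\Delta(Y^J)|^p .
\end{equation}

\emph{Step 3: comparison with the norm.}
Fix a deterministic set $J$ with $|J|\le\gamma d$ and condition on $R$. The coordinates of
$Y^J$ are then independent. For $j\in J$ the density is $\re^{-z}$, or $\re^{-(z-h)}$ on
$[h,\infty)$. In both cases it is at most $\re^{(h-z)/(p+1)}$. For $j\notin J$ it is at most
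$\re^{(h-z)/(p+1)}/((1-\gamma)h)$. Hence the density of $Y^J$ is at most
\[
  \Bigl(\frac{\re^{h/p}}{(1-\gamma)h}\Bigr)^d\,h^{\gamma d}\;V(\bsz).
\]
The sum in \eqref{eq:sum} has at most $(\re/\gamma)^{\gamma d}$ terms. With \eqref{eq:ass}
we get $\kappa^p/2\le\Gamma^d\eps^p$. Thus $\kappa\le2\eps\,\Gamma^m$, which is \eqref{eq:key}.
\end{proof}

Two choices of the parameters give the following bounds.

\begin{thm}\label{thm:lower}
There is an absolute constant $p_0$ such that for all $p\ge p_0$, $d\ge p$ and
$\eps\in(0,1/2]$ we have
\begin{equation}\label{eq:lowA}
  \log\Nd\ge m\Bigl(\log\log p-1-O\Bigl(\frac{\log\log p}{\sqrt{\log p}}\Bigr)\Bigr)-O(1).
\end{equation}
If in addition $\ell\le m\log\Lambda$, then
\begin{equation}\label{eq:lowB}
  \log\Nd\ge\ell+m\log\Lambda-O\bigl(m\sqrt{\log\Lambda}\bigr).
\end{equation}
\end{thm}

\begin{proof}
Write $N=\Nd$ and recall that $m\ge1$. All inequalities below hold once $p_0$ is large enough.

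For \eqref{eq:lowA} we may assume $\eps=1/2$, by monotonicity, and $\log N\le m\log\log p$. Put
$s:=\sqrt{\log p}$ and choose
\[
  r=0,\qquad\gamma=1/s,\qquad\delta=\re^{-s},\qquad h=\log p-2s .
\]
The first condition in \eqref{eq:cond} is trivial, and the second one reads
$\re^{2-s}\le1/(16s)$. Since $d\,\re^{-h}=m\,\re^{2s}$, the third one follows from
$\log(8N)\le m(3+2\log s)\le m\,\re^s/(2s)$. Moreover,
\[
  \log\Gamma=-\log\log p+O\Bigl(\frac{\log s}{s}\Bigr)\qquad\text{and}\qquad
  \re^{-\gamma h/4}=\re^{-(s-2)/4}\le\Gamma .
\]
So \eqref{eq:key} gives $N^{1+\theta}\ge(\re\,\Gamma)^{-m}/224$. As
$\theta\log N=O(m(\log s)/s)$, we obtain \eqref{eq:lowA}.

\medskip

We turn to \eqref{eq:lowB}. If $p\ell/m\le\log p$, then $\ell\le m$ and $\Lambda\le2\log p$, and
\eqref{eq:lowB} follows from \eqref{eq:lowA}. So let $p\ell/m>\log p$. Then
\[
  \log p\le\Lambda\le\min\{p,\ 2p\ell/m\}.
\]
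We may assume $\log N\le2m\log\Lambda$, since otherwise there is nothing to prove. Choose
\[
  \gamma=\delta=\exp\bigl(-\sqrt{\log\Lambda}\bigr),\qquad
  r=\lceil m\gamma^{-3}\rceil\le2m\gamma^{-3},\qquad h=\gamma^5\Lambda .
\]
As $\Lambda\to\infty$, the number $1/\gamma$ grows faster than every power of $\log\Lambda$ and more
slowly than every positive power of $\Lambda$. Hence $1\le h\le p$, and the three conditions in
\eqref{eq:cond} follow from
\begin{gather*}
  rh\le2m\gamma^2\Lambda\le4\gamma^2p\ell,\qquad
  \frac rd+\re^{-\gamma h}\le\frac{2}{\gamma^3\Lambda}+\re^{-\gamma^6\Lambda}\le\frac{\gamma}{16},\\
  \log(8N)\le m(3+2\log\Lambda)\le\frac m{2\gamma}\le\frac{\gamma\delta r}2 .
\end{gather*}
For the same reason, and because $\eps\ge\Lambda^{-m}$, we have
\[
  \Gamma\le\frac{2\re\,(\re\Lambda)^\gamma}{\gamma^5\Lambda}\le\frac1{\gamma^6\Lambda}
  \qquad\text{and}\qquad
  \re^{-\gamma hm/4}\le\Lambda^{-2m}\le\eps\,\Lambda^{-m}.
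\]
The right-hand side of \eqref{eq:key} is therefore at most $3\eps(\gamma^6\Lambda)^{-m}$. Taking
logarithms gives
\[
  (1+\theta)\log N\ge(1-\gamma)\ell+m\log\Lambda-6m\sqrt{\log\Lambda}-m-\log168 .
\]
Finally, $\theta\log N\le2m\sqrt{\log\Lambda}$ and $\gamma\ell\le\gamma m\log\Lambda\le m$.
This proves \eqref{eq:lowB}.
\end{proof}

For $\ell>m\log\Lambda$ we need a lower bound close to $\eps^{-2}$. Here we follow the Gram
matrix argument of Dick \cite{Di26} for the star discrepancy with equal weights; see
also Alon \cite{Al09} for rank arguments of this kind. Our only changes are to apply it inside
a random box and to allow real weights.

\begin{prop}\label{prop:rank}
Let $p\ge2$ and $\eps\in(0,1/2]$, and let $s\in[d]$ satisfy $\binom ds\ge2\eps^{-2}$. Then
\[
  \Nd\ge\tfrac14\,625^{-s}\,\eps^{-2}.
\]
\end{prop}

\begin{proof}
Suppose that $\|\Delta\|_*\le\eps$ with $N$ nodes. We may assume $N\le\eps^{-2}$, so there is a family
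$\mathcal F$ of exactly $2N$ subsets of $[d]$ with $s$ elements each. Fix
$\bsx\in(0,1]^d$. Let $\sigma_j(\bst)=1$ if $t_j<x_j/2$ and $\sigma_j(\bst)=-1$ otherwise, and
let $\sigma_T=\prod_{j\in T}\sigma_j$. Put
\[
  \beta_T(\bsx):=\frac1{V(\bsx)}\Bigl(\sum_{k=1}^Na_k\,\sigma_T(\bst_k)\one_{[\bszero,\bsx)}(\bst_k)
  -\int_{[\bszero,\bsx)}\sigma_T(\bst)\rd\bst\Bigr).
\]
The integral equals $V(\bsx)$ for $T=\emptyset$ and $0$ otherwise, and
$\sigma_S\sigma_{S'}=\sigma_{S\triangle S'}$. So the symmetric matrix
$(\beta_{S\triangle S'}(\bsx))_{S,S'\in\mathcal F}$ is a matrix of rank at most $N$ minus the
identity. It has the eigenvalue $-1$ with multiplicity at least $N$, whence
\begin{equation}\label{eq:frob}
  \sum_{S,S'\in\mathcal F}\beta_{S\triangle S'}(\bsx)^2\ge N .
\end{equation}

Let $\bsx^{T'}$ arise from $\bsx$ by halving the coordinates in $T'$. Expanding the product
$\sigma_T$ gives
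\[
  \beta_T(\bsx)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\frac{\Delta(\bsx^{T'})}{V(\bsx^{T'})}.
\]
The image of $\mu$ under $\bsx\mapsto\bsx^{T'}$ is at most $2^{(p+1)|T'|}\mu$. So the term with
index $T'$ has $L_p(\mu)$-norm at most $4^{|T'|}\eps$, and
$\|\beta_T\|_{L_2(\mu)}\le\|\beta_T\|_{L_p(\mu)}\le5^{|T|}\eps$. We integrate \eqref{eq:frob} with
respect to $\mu$ and use $|S\triangle S'|\le2s$. This gives $N\le4N^2\,5^{4s}\eps^2$.
\end{proof}

\section{The information complexity for large $p$}\label{sec:main}

We can now state our main results. The first one concerns high dimensions.

\begin{thm}\label{thm:base}
For every $\eta\in(0,1)$ there is a $p_1$ such that for all $p\ge p_1$, all $\eps\in(0,1/2]$ and all
$d\ge p^2\log(1/\eps)$ we have
\[
  \Bigl(\frac{1-\eta}{\re}\,\log p\Bigr)^{d/p}\le\Nd\le\bigl((1+\eta)\log p\bigr)^{d/p}.
\]
\end{thm}

\begin{proof}
We have $m\ge p\ell\ge p\log2$, so the lower bound follows from \eqref{eq:lowA}. In
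Theorem~\ref{thm:upper} we have $\log(2/\eps)\le2\ell\le 2m/p$, and hence
$h_0\le\log(\re p\lambda^2)+2\lambda^2=(1+o(1))\log p$. Since $q=1+O(1/p)$, that theorem gives
$m^{-1}\log\Nd\le\log\log p+o(1)$ as $p\to\infty$, uniformly in $d$ and $\eps$.
\end{proof}

\begin{remark}
Fix any $\alpha>0$. If $p$ is large enough in terms of $\alpha$, then there is no constant $C_p$ such that for
all $N$ and $d$ some formula with $N$ nodes has normalized error at most
$C_p\,\alpha^{d/p}N^{-1/2}$. Indeed, this would give
$N_p^{\rm disc}(1/2,d)\le\lceil4C_p^2\,\alpha^{2d/p}\rceil$ for all $d$. With $\alpha=\sqrt{\re}$ this
covers \eqref{eq:NP}. So for large $p$ the first open problem of \cite{NP25} has a negative
answer, and the obstacle lies in the integration problem itself, not in the use of random
points or of non-negative weights.
\end{remark}

The second result allows $p$, $d$ and $\eps$ to vary together.

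\begin{thm}\label{thm:main}
Consider any sequence of triples $(p,d,\eps)$ with $\eps\in(0,1/2]$ such that $p\to\infty$,
$d/p\to\infty$ and $d^{-1}\log(1/\eps)\to0$. Then, with $\Lambda$ from \eqref{eq:Lambda},
\[
  \log\Nd\ \sim\ \log\frac1\eps+\max\Bigl\{\log\frac1\eps,\ \frac dp\,\log\Lambda\Bigr\}.
\]
\end{thm}

\begin{proof}
Denote the right-hand side by $\Phi$. We have $\Phi\ge m\log\Lambda$, where $m\to\infty$ and
$\log\Lambda\ge\lambda\to\infty$.

In Theorem~\ref{thm:upper} we have $h\le2\log p+2\lambda^2p\ell/m$, and so
$h_0\le2\lambda^2\Lambda$. Further, $\ell>1/2$ implies $\Lambda\ge p/(2m)$, that is,
$\log p\le\log\Lambda+\log(2m)$. Therefore
\[
  \log\Nd\le q\,\Phi+O\bigl(m\log(2\lambda)+\log\Lambda\bigr)=(1+o(1))\,\Phi .
\]

For the lower bound we split the sequence into two parts. Along the triples with
$\ell\le m\log\Lambda$, inequality \eqref{eq:lowB} gives $\log\Nd\ge(1-o(1))\Phi$. Along the
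other triples we have $\Phi=2\ell$ and $\ell\to\infty$. Fix $\eta>0$ and let
$s=\lceil\eta\ell\rceil$. Then $d/s\to\infty$, so eventually
$\binom ds\ge(d/s)^s\ge\re^{3\ell}\ge2\eps^{-2}$. Proposition~\ref{prop:rank} gives
$\log\Nd\ge(2-7\eta)\ell-O(1)$. Since $\eta$ was arbitrary, the proof is complete.
\end{proof}

\begin{remark}
Here are three special cases, always with $p\to\infty$ and $d/p\to\infty$:
\[
  \frac pd\,\log\Nd\sim
  \begin{cases}
    (2-a)\log p & \text{if $\eps$ is fixed and $d\sim p^a$ with $1<a<2$,}\\[0.3em]
    \log\log p & \text{if $\eps$ is fixed and $d\ge p^2$,}\\[0.3em]
    \max\{1+a,\,2a\}\log p & \text{if $\eps=p^{-ad/p}$ with $a>0$.}
  \end{cases}
\]
In the last case the exponent of $1/\eps$ changes from $1$ to $2$ at $a=1$, where $\eps$ is
comparable on the logarithmic scale with the initial discrepancy $(p+1)^{-d/p}$.
\end{remark}

\section{Random points, and open problems}\label{sec:random}

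We close by comparing these results with the averages in \cite{NP25}. Let the nodes be
independent with a density $\varrho_d$ that is positive almost everywhere, and let
$a_k=1/(N\varrho_d(\bst_k))$. The normalized average is
$\nav_p(N,d,\varrho_d)=(\E\|\Delta\|_*^p)^{1/p}$. Since the weights are non-negative, we have
$G(\bsx)^p\ge\sum_ka_k^p\one_{[\bszero,\bsx)}(\bst_k)$. We integrate this inequality, take the
expectation and use $\|V\|_*=1$. The result is
\begin{equation}\label{eq:diag}
  \nav_p(N,d,\varrho_d)+1\ge N^{-1/q}\,(p+1)^{d/p}
  \Bigl(\int_{[0,1]^d}\varrho_d(\bst)^{1-p}\prod_{j=1}^d(1-t_j)\rd\bst\Bigr)^{1/p}.
\end{equation}
By H\"older's inequality the last factor is at least
$\int\prod_j(1-t_j)^{1/p}\rd\bst=(p/(p+1))^d$. So, whatever the density, $\nav_p(N,d,\varrho_d)\le1$
requires
\[
  N\ge\tfrac12\,(p/\re)^{d/p}.
\]
In the range of Theorem~\ref{thm:base}, the formula \eqref{eq:rule} needs only
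$((1+\eta)\log p)^{d/p}$ nodes. Thus, for large $p$, it improves on every bound that a change of measure can
give through $\nav_p$. In this sense the second open problem of \cite{NP25} has a positive
answer for large $p$.

\begin{remark}
For $\varrho_d=1$ the right-hand side of \eqref{eq:diag} is $N^{-1/q}((p+1)/2)^{d/p}$. If
$p>2$, then $(p+1)/2>(2p+2)/(p+2)$. So a bound of the form
$C_p((2p+2)/(p+2))^{d/p}N^{-1/2}$ for the uniform average fails for fixed $N$ and large $d$.
This is why \cite[(13), (14)]{NP25} need a restriction on $N$ and $d$.
\end{remark}

\begin{remark}
The optimal density $\varrho^*$ of \cite[Theorem~2]{NP25} is defined by
$t=(1-pv)^{2/p}(1+2v)$ with $v=\varrho^*(t)/(p+1)$. This gives $1-t\sim(p+2)v^2$ as $t\to1$, so
$\varrho^*(t)$ vanishes like $\sqrt{1-t}$. For $p\ge5$ the integral in \eqref{eq:diag} then
diverges, and the average is infinite for every $N$. For these $p$ the asymptotic bound
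\eqref{eq:NP} should be read with a regularized density such as $(1-\eta)\varrho^*+\eta$, a
modification that \cite{NP25} suggests for reasons of stability. This increases $\alpha_p$ by a factor of at most
$(1-\eta)^{-1/2}$.
\end{remark}

\paragraph{Open problems.}
Our results leave the following questions open.

\begin{enumerate}
\item Can the constants $1/\re$ and $1$ in Theorem~\ref{thm:base} be replaced by one and the
same number?

\item For which $p$ does $N_p^{\rm disc}(1/2,d)\le C_p\,((p+2)/(p+1))^d$ hold for all $d$? It holds for
$p=2$ by \cite[Theorem~1]{NP25}, and it fails for all large $p$.

\item What replaces Theorem~\ref{thm:main} when $d/p$ stays bounded, or when $\log(1/\eps)$ is
proportional to $d$?
\end{enumerate}

\end{document}
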